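# Conditional expectation from a single orbit: a tuning-free estimator and a critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a conditional expectation from one orbit of a partially observed dynamical system. Ergodicity alone is known to be insufficient. Existing guarantees for kernel methods assume a mixing rate or known regularity bounds, or take iterated limits. We give a kernel estimator with no tuning parameter that converges to the true conditional expectation in a single limit. It works for almost every $d$-dimensional observation of every ergodic hyperbolic measure whose dimension differs from $d$. No mixing is assumed. The exception cannot be removed: on a fixed horseshoe, no estimator that is continuous in the data is consistent for all ergodic measures of dimension $d$. A single zero Lyapunov exponent can also make consistent estimation impossible.

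*MSC 2020 classification*: 62G08, 37M10, 37D25, 37C45

*Keywords*: conditional expectation, kernel smoothing, hyperbolic measure, delay coordinates

## 1. Introduction

A measurement of a dynamical system rarely reveals the full state. The best prediction of any other quantity is then its conditional expectation given the measurement, and this must usually be learned from one time series. Das [1] proposed a kernel method for this task that asks only for equidistributed samples. Its target is the conditional expectation smoothed at a fixed bandwidth, and the choice of bandwidth is left open there. We determine when the smoothing and the tuning can both be removed for hyperbolic systems.

**Assumption 1.** $T$ is a $C^2$ diffeomorphism of a compact smooth manifold $\Omega\subset\mathbb R^m$, and $\mu$ is an ergodic $T$-invariant probability measure.

As in embedding theory [2], we consider almost every member of a family of observations.

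**Assumption 2.** The observation is $X=X_\theta:\Omega\to\mathbb R^d$, where $X_\theta(\omega)=X_0(\omega)+\Psi(\omega)\theta$ and $\theta\in\mathbb R^\ell$. The maps $X_0$ and $\Psi$ are Lipschitz. For each compact $F\subset\Omega$ without periodic points there is $c>0$ such that

$$\big|(\Psi(\omega)-\Psi(\omega'))^\top\xi\big|\ge c\,|\omega-\omega'|\,|\xi|,\qquad \omega\in F,\ \omega'\in\Omega,\ \xi\in\mathbb R^d. \tag{1}$$

Given a response $f:\Omega\to\mathbb R$, the target is the function $\bar f\in L^1(\mu_X)$, $\mu_X:=X_*\mu$, defined by

$$\bar f\circ X=\mathbb E^\mu(f\mid X). \tag{2}$$

The data are $x_n=X(\omega_n)$ and $y_n=f(\omega_n)$ for $0\le n<N$, where $\omega_n=T^n\omega_0$.

**Examples.** Two standard families satisfy Assumption 2.

1. *Sensors.* Take $X_0(\omega)+\Theta\omega$, with a $d\times m$ matrix $\Theta$ as the parameter. Then (1) holds with $c=1$.
2. *Delay coordinates.* Let $h_\theta$ be a Lipschitz function $h:\Omega\to\mathbb R$ plus the polynomial of degree at most $2d-1$ with coefficient vector $\theta$. Take $X_\theta=(h_\theta,h_\theta\circ T,\dots,h_\theta\circ T^{d-1})$. Lemma 1 verifies (1). For $f=h_\theta\circ T^{d-1+k}$, the function $\bar f$ is the optimal $k$-step forecast.

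**Challenges.** There are three difficulties.

(i) Time averages may converge arbitrarily slowly, even for hyperbolic measures. Thus the usual variance bounds are unavailable.

(ii) If $\dim\mu>d$, each observed value hides many states and one must average. If $\dim\mu<d$, the measure $\mu_X$ is singular and one must interpolate.

(iii) The estimator is not told which regime it is in.

**Related work.** No regression estimator is consistent for all ergodic processes [3], and the same holds for densities [4]. Positive results fall into three classes. The first assumes a known Lipschitz or variation bound on the target [5, 6]. The second assumes a rate of decay of correlations [7, 8]. The third lets $N\to\infty$ before the resolution is refined, as in kernel analog forecasting [9] and the analysis of the Farmer–Sidorowich algorithm in [10]. Colbrook, Mezić and Stepanenko [11] use adversarial systems to show that iterated limits can be unavoidable for Koopman spectra.

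Barański, Gutman and Śpiewak [10, 12] identified $d=\dim\mu$ as the threshold for almost sure injectivity of typical delay maps. They also proved absolute continuity of $\mu_X$ for $d<\dim\mu$. These results concern the measure rather than finite samples. The closest work on samples is that of Śpiewak [13], who combines recurrence and transversality to study false nearest neighbours. For $d<\dim\mu$ it assumes super-polynomial decay of correlations.

We borrow several ideas. The Fourier estimates follow Kaufman's proof of the projection theorem [14]. Conditioning on the remote future comes from the return time arguments of Ornstein–Weiss [15] and Kontoyiannis [16]. Our Lemma 2 is an averaged counterpart of the lower bounds on recurrence rates in [17, 18], without their Gibbs or mixing hypotheses. Power-law weights go back to Shepard [19] and to the Hilbert kernel estimate for independent data [20]. Our dimension statistic is a variant of the correlation sum [21].

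**Outline.** Section 2 defines the estimator and states the results. Section 3 proves the convergence theorems, and Section 4 covers implementation and noisy responses. Section 5 constructs the examples behind the impossibility theorem. All lemmas are proved in the Appendix.

## 2. The technique

We first record that delay coordinates are covered.

**Lemma 1.** *Under Assumption 1, the delay family of Example 2 satisfies Assumption 2.*

**Dimension.** The measure $\mu$ is *hyperbolic* if none of its Lyapunov exponents is zero. It is *exact dimensional* if $\log\mu(B(\omega,r))/\log r$ converges a.e. to a constant $\dim\mu$ as $r\to0$. Ergodic hyperbolic measures are exact dimensional [22].

For any ergodic $\mu$, the conditional measures on local unstable manifolds are exact dimensional, with a common dimension $\dim^u\mu$ [23]. For an SRB measure, $\dim^u\mu$ is the number of positive exponents.

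**Kernel smoothing.** Let $K_r(x)=e^{-|x|^2/r^2}$. The Markov-normalized Gaussian smoother is

$$\hat f_{N,r}(x)=\frac{\sum_n K_r(x-x_n)\,y_n}{\sum_n K_r(x-x_n)}. \tag{3}$$

This is the operation applied to the responses in Algorithm 1 of [1], with $\delta=r^2$.

**A self-tuning kernel.** For $N\ge2$ put $J=\lceil(\log_2N)/(2d)\rceil$ and $r_N=2^{-J}$. Estimate the dimension of the data by

$$q_n=\frac1N\sum_{i<N}K_{r_N}(x_n-x_i),\qquad \hat D_N=\frac1N\sum_{n<N}\min\Big\{d,\frac{\log q_n}{\log r_N}\Big\}\in[0,d]. \tag{4}$$

With $t_N=(d+\hat D_N)/2$, our estimator is

$$k_N=\sum_{j=0}^J2^{jt_N}K_{2^{-j}},\qquad \hat f_N(x)=\frac{\sum_n k_N(x-x_n)\,y_n}{\sum_n k_N(x-x_n)}. \tag{5}$$

It is real analytic in $x$ and continuous in the data.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that either*

*(a) $\mu$ is hyperbolic and $\dim\mu\ne d$, or*

*(b) $\dim^u\mu>d$.*

*Then for Lebesgue-a.e. $\theta$ and $\mu$-a.e. $\omega_0$,*

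$$\lim_{N\to\infty}\|\hat f_N-\bar f\|_{L^p(\mu_X)}=0\qquad\text{for all } f\in C(\Omega),\ 1\le p<\infty.$$

In the averaging regime the plain smoother already converges, in a joint limit.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\mu$ is hyperbolic with $\dim\mu>d$, or that $\dim^u\mu>d$. Let $f$ be bounded and Borel. Then for a.e. $\theta$, a.e. $\omega_0$ and every $0<\gamma<1/d$,*

$$\|\hat f_{N,r}-\bar f\|_{L^1(\mu_X)}\to0\qquad\text{as } N\to\infty,\ r\to0,\ r\ge N^{-\gamma}.$$

**Remark.** The bandwidth may depend on the data in any way. The exponent $1/d$ is the same as for independent samples, where the condition is $Nr^d\to\infty$ [24].

From now on $\theta$ is a standard Gaussian vector and $\omega_0\sim\mu$ is independent of it. The symbol $\mathbb E$ and the phrase "almost surely" refer to this pair. A *continuous estimator* is a sequence of Borel functions of $x$ and the first $N$ data points, continuous in the data for each $x$. It is *consistent for $\mu$* if its $L^1(\mu_X)$ error tends to zero in probability.

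**Theorem 3.** *For every $d\ge1$ there are $C^\infty$ diffeomorphisms $T_0,T_1$ of compact manifolds, each with a smooth response $f$, such that the following holds for every family satisfying Assumption 2.*

*(a) No continuous estimator is consistent for all ergodic hyperbolic measures of $T_0$ of dimension $d$.*

*(b) No continuous estimator is consistent for all ergodic, exact dimensional measures of $T_1$ that have dimension greater than $d$ and exactly one zero exponent.*

*This remains true if the estimator knows the map, $f$ and $\theta$.*

**Remark.** Theorems 1(a) and 3(a) together give an exact criterion. *The class of ergodic hyperbolic measures of dimension $D$ admits a consistent continuous estimator if and only if $D\ne d$.* Moreover, the single estimator (5) serves all $D\neq d$.

**Remark.** Continuity excludes rules that decode $\omega_0$, and hence $\mu$, from infinitely precise data. Any Borel rule that reads its data through arbitrarily small Gaussian noise is covered: truncate it to the range of $f$ and average over the noise.

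## 3. A closer look at Theorems 1 and 2

Below, $C$ denotes a constant that may change from line to line.

Take $F$ as in (1), $\omega\in F$, and $\rho=|\omega-\omega'|>0$. The vector $\Delta=X(\omega)-X(\omega')$ is Gaussian with covariance at least $c^2\rho^2I$. Therefore

$$|\mathbb Ee^{i\xi\cdot\Delta}|\le e^{-c^2\rho^2|\xi|^2/2},\quad\text{and $\Delta$ has a positive continuous density bounded by }(c\rho)^{-d}. \tag{6}$$

**Sparse returns.** For $s>0$, call a compact set $G$ without periodic points *$s$-good* if, for some $C$,

$$\frac1N\sum_{k=0}^{N-1}\mu\{\omega\in G\cap T^{-k}G:\ |T^k\omega-\omega|\le r\}\le C\Big(r^s+\frac{\log(2+1/r)}N\Big) \tag{7}$$

for all $r>0$ and $N\ge1$. We say that $\mu$ has *$s$-sparse returns* if there are $s$-good sets of measure arbitrarily close to $1$. This property passes to smaller $s$. It will replace mixing.

**Lemma 2.** *The measure $\mu$ has $s$-sparse returns for $0<s<\dim^u\mu$. If $\mu$ is hyperbolic, it has them for $0<s<\dim\mu$.*

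Sparse returns control the high frequencies of the observed sample.

**Lemma 3.** *Let $G$ be $s$-good and $|g|\le1_G$. Put $\Phi_N(\xi)=\frac1N\sum_{n<N}g(\omega_n)e^{-i\xi\cdot x_n}$. Then for $\xi\neq0$,*

$$\mathbb E|\Phi_N(\xi)|^2\le C\Big(|\xi|^{-s}+\frac{\log(2+|\xi|)}N\Big).$$

For $s>d$ the first term is integrable at infinity. This supplies the compactness that turns weak convergence of the sample into strong convergence. Write $\phi_r=\pi^{-d/2}r^{-d}K_r$ and $\mu_N=\frac1N\sum_{n<N}\delta_{\omega_n}$.

**Lemma 4.** *Suppose $\mu$ has $s$-sparse returns for some $s>d$, and let $g$ be bounded and Borel. Almost surely, $X_*(g\mu)$ has a density $\varrho_g$, and for every $0<\gamma<1/d$,*

$$\lim_{N\to\infty}\ \sup_{r\ge N^{-\gamma}}\big\|\phi_r*X_*(g\mu_N)-\phi_r*\varrho_g\big\|_{L^1(\mathbb R^d)}=0 .$$

For $s<d$ the same estimate identifies the dimension.

**Lemma 5.** *(i) If $\mu$ has $s$-sparse returns with $s<d$, then $\liminf\hat D_N\ge s$ almost surely.*

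*(ii) If $\mu$ is exact dimensional, then $\limsup\hat D_N\le\dim\mu$ almost surely.*

**Proof of Theorem 2.** By Lemma 2, Lemma 4 applies to $g=1$ and $g=f$. Note that $\varrho_f=\bar f\varrho_1$. If $A_1>0$ and $|A_f|\le\|f\|_\infty A_1$, then

$$\int\Big|\frac{A_f}{A_1}-\bar f\Big|\varrho_1\,dx\le\|f\|_\infty\|A_1-\varrho_1\|_{L^1}+\|A_f-\varrho_f\|_{L^1}. \tag{8}$$

Take $A_g=\phi_r*X_*(g\mu_N)$. The right side tends to zero by Lemma 4, because $\phi_r*\varrho_g\to\varrho_g$ in $L^1$ as $r\to0$. ∎

**Proof of Theorem 1.** Both $\hat f_N$ and $\bar f$ are linear in $f$ and bounded by $\|f\|_\infty$. It therefore suffices to treat $p=1$ and each $f$ in a countable dense subset of $C(\Omega)$.

*The averaging regime.* Suppose the hypothesis of Theorem 2 holds. Lemmas 2 and 5(i) give $t_N\to d$. Up to a constant factor, $k_N=\sum_{j\le J}c_j\phi_{2^{-j}}$, where

$$c_j=2^{j(t_N-d)}\Big/\sum_{i\le J}2^{i(t_N-d)}.$$

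Each fixed term of the denominator tends to $1$, and $J\to\infty$. Hence $c_j\to0$ for each fixed $j$, and so $\sum_jc_j\phi_{2^{-j}}*\varrho_g\to\varrho_g$ in $L^1$. For large $N$, all the scales $2^{-j}$ are at least $N^{-3/(4d)}$. By Lemma 4,

$$A_g:=\sum_jc_j\,\phi_{2^{-j}}*X_*(g\mu_N)\to\varrho_g\quad\text{in }L^1 .$$

Now apply (8).

*The interpolating regime.* Let $\mu$ be hyperbolic with $D=\dim\mu<d$.

If $\mu$ is carried by a periodic orbit, then $\mu_X$ has finite support. The claim follows because $k_N(0)\to\infty$, while $k_N(x)$ stays bounded for each $x\ne0$.

Otherwise the periodic points form a null set. Lemmas 2 and 5 give $t_N\to(D+d)/2$. Fix $D<t_-<(D+d)/2<t_+<d$, so that eventually $k_N(x)\le C|x|^{-t_+}$. Let $\omega\sim\mu$ be an independent test point and put $x=X(\omega)$.

Since $t_+<d$, applying (6) with $F=\{\omega\}$ shows that, for every $\eta>0$ and a.e. $\theta$,

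$$\int_{|\omega'-\omega|>\eta}|x-X(\omega')|^{-t_+}\,d\mu(\omega')<\infty .$$

By the theorems of Birkhoff and Fubini, for a.e. $(\theta,\omega_0,\omega)$ and all rational $\eta>0$,

$$\limsup_N\frac1N\sum_{n:\,|\omega_n-\omega|>\eta}k_N(x-x_n)<\infty .$$

On the other hand, keeping only the $j$-th term of $k_N$ gives

$$\liminf_N\frac1N\sum_nk_N(x-x_n)\ge e^{-\mathrm{Lip}(X)^2}\,2^{jt_-}\mu(B(\omega,2^{-j})).$$

The right side tends to infinity with $j$, because $t_->D$. So the normalized weights in (5) concentrate on states near $\omega$, and $\hat f_N(X(\omega))\to f(\omega)$ for $\mu$-a.e. $\omega$. In particular $f$ is a.e. a function of $X$, so $f=\bar f\circ X$. Bounded convergence finishes the proof. ∎

**Remark.** Hyperbolicity was used only through Lemma 2 and exact dimensionality. Theorem 1 therefore also holds for Lebesgue measure and almost every translation of a torus of dimension $D\ne d$. Indeed, for every $s<D$, the Diophantine condition makes returns within distance $r$ at least $cr^{-s}$ steps apart, which gives (7).

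## 4. Numerical implementation

**Algorithm 1.**

- **Input.** Pairs $(x_n,y_n)\in\mathbb R^d\times\mathbb R$, for $0\le n<N$.
- **Parameters.** None.
- **Output.** The function $\hat f_N$.
- **Steps.**
  1. Compute the row means $q_n$ of the Gaussian kernel matrix at scale $r_N$.
  2. Compute $\hat D_N$ from (4), and set $t_N=(d+\hat D_N)/2$.
  3. Return the ratio (5).

Training uses $O(N^2)$ kernel evaluations, and each query uses $O(N\log N)$. The algorithm also removes additive noise.

**Corollary 4.** *In Theorem 1, fix $f$ and add to the $y_n$ centered i.i.d. noise with finite sixth moment, independent of $(\theta,\omega_0)$. Then the convergence holds almost surely for $p\le6$.*

*Proof.* We have $k_N\le C\sqrt N$. The term $j=0$ bounds $k_N$ from below on $X(\Omega)-X(\Omega)$. So on $X(\Omega)$ the normalized weights are at most $CN^{-1/2}$, and so is the sum of their squares. Given $(\theta,\omega_0)$, the Marcinkiewicz–Zygmund inequality bounds the expected sixth power of the $L^6(\mu_X)$ norm of the noise term by $CN^{-3/2}$. This is summable. ∎

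## 5. Examples

We now prove Theorem 3. The idea is to hide rare segments in the orbit. They carry little mass, but their image is spread over a region of positive volume, while the image of the remaining orbit is nearly singular. A consistent estimator must follow the rare segments on most of that region. A Baire argument then makes it do so for a measure for which this is wrong.

### 5.1 A horseshoe and a circle extension

Take a smooth diffeomorphism of the $2$-sphere with an affine two-branch horseshoe, with expansion $4$ and contraction $1/4$. Let $T_0$ be the product of $2d+3$ copies of it, and let $\Lambda$ be the product of the horseshoes.

Points of $\Lambda$ are two-sided sequences $(b,u,v,w)$ with $b_i\in\{0,1\}^{2d}$ and $u_i,v_i,w_i\in\{0,1\}$. A *cylinder of depth $n$* prescribes the sites $|i|\le n$. The distance between two points is comparable to $4^{-n}$, where $n$ is the least $|i|$ at which they differ. Every ergodic measure on $\Lambda$ is hyperbolic. By the Shannon–McMillan–Breiman theorem, its dimension equals its entropy in bits.

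Choose smooth functions $f$ and $\varphi$ that equal $w_0$ and $2v_0-1$ on $\Lambda$, with $0\le f\le1$. For an irrational $\alpha$ define

$$T_1(\omega,z)=(T_0\omega,\ z+\alpha\varphi(\omega)),\qquad z\in\mathbb R/\mathbb Z .$$

Ergodic measures on $\Lambda\times\mathbb R/\mathbb Z$ have exactly one zero exponent. We treat both parts of the theorem together on $\Lambda\times Z$. Here $Z=\{0\}$ for (a), $Z=\mathbb R/\mathbb Z$ for (b), and $m_Z$ is Haar measure.

In every measure below, $b$ is independent of the other coordinates. Its law $\beta$ makes all the bits i.i.d., each with entropy $1/2$. Thus $\beta$ has entropy $d$.

For $\eta>0$, call $\beta\times\tau$ *$\eta$-spread* if $\tau$ gives mass at most $2^{1-(\eta n)^{2/3}}$ to every $(u,v,w)$-cylinder of depth $n\geq0$. Call $\beta\times\tau$ *thin* if two conditions hold:

- $z$ takes finitely many values;
- for some $C$ and $\tau$-a.e. point, its $(u,v,w)$-cylinder of depth $n$ has mass at least $n^{-C}$ for all large $n$.

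For measures, $\|\cdot\|$ denotes the total variation norm.

**Lemma 6.** *(i) A spread measure has an absolutely continuous image under $X$ for a.e. $\theta$. If $\eta$-spread measures $\lambda_j$ converge weakly to $\lambda$, with $\eta$ fixed, then $\mathbb E\|X_*\lambda_j-X_*\lambda\|\to0$.*

*(ii) With positive probability, the images of two given nonzero spread measures are not mutually singular.*

*(iii) A thin measure has a singular image for every $\theta$.*

Call a stationary law $\nu$ of $(u,v,w)$ *balanced* if $\nu(v_0=1)=1/2$. Let $\mathcal E$ be the compact convex set of balanced laws for which, for all $n\ge1$,

$$\text{every }u\text{-word of length }n\text{ has probability at most }2^{1-n^{2/3}}. \tag{9}$$

For $\nu\in\mathcal E$, the measure $\mu_\nu=\beta\times\nu\times m_Z$ is invariant and $1$-spread.

A *noise* is a stationary binary process $\zeta$ whose words satisfy (9) for all large $n$. Its *size* is the probability that $\zeta_0=1$. We write $\nu\oplus\zeta$ for the law obtained by adding an independent copy of $\zeta$ to $u$, modulo $2$.

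We need a noise that is a mixture of processes with very low complexity.

**Lemma 7.** *For every $k_0\ge1$ there are stationary binary processes $\zeta^\sigma$, indexed by a random seed $\sigma$, with these properties.*

*(i) Each $\zeta^\sigma$ is a factor of the $3$-adic odometer, and $\zeta^\sigma_0=1$ has probability at most $3^{-k_0}$.*

*(ii) For each $\sigma$, the depth-$n$ cylinder of almost every realization has probability at least $(3n^3)^{-4}$ for large $n$.*

*(iii) Their mixture $\zeta$ over $\sigma$ is a noise.*

**Lemma 8.** *(i) Let $O\subset\mathcal E$ be nonempty and relatively open, and let $\zeta$ be a noise of sufficiently small size. There is a balanced word $\mathsf p$, with length not divisible by $3$, such that $\nu'\oplus\zeta\in O$ for all balanced $\nu'$ close enough to the periodic measure of $\mathsf p$.*

*(ii) For a residual set of $\nu\in\mathcal E$, the law $\nu$ is weakly mixing with zero entropy, $\nu(w_0=0)>0$, and $\mu_\nu$ is ergodic.*

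### 5.2 Proof of Theorem 3

Suppose a continuous estimator $\hat g_N$ is consistent for every measure in the stated class. After truncation we may assume $0\le\hat g_N\le1$.

Fix a weakly mixing binary process $a$ satisfying (9). In case (a) take it with zero entropy, as Lemma 8(ii) allows. In case (b) take fair coin tosses.

Let $\lambda$ be the law of $(b,a,v,\mathbf 1,z)$ with independent components, where $z\sim m_Z$ and $v$ is identically $0$ or identically $1$ with equal probability. This measure is $1$-spread. Define

$$\mathcal R_N(\mu)=\mathbb E\int(1-\hat g_N)\,dX_*\lambda,\qquad\text{with }\omega_0\sim\mu .$$

The functional $\mathcal R_N$ is affine in $\mu$. It is weakly continuous, since $\hat g_N$ is bounded and continuous in the data.

We claim that for every nonempty open $O\subset\mathcal E$ and every $\epsilon>0$,

$$\limsup_{N\to\infty}\mathcal R_N(\mu_\nu)<3\epsilon\qquad\text{for some }\nu\in O. \tag{10}$$

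*Step 1: inserting rare segments.* Let $\lambda^\sigma$ be $\lambda$ with $a$ replaced by $a+\zeta^\sigma$. These measures are $1$-spread, and they tend weakly to $\lambda$ as $k_0\to\infty$, uniformly in $\sigma$. By Lemma 6(i) we can fix $k_0$ so large that

$$\mathbb E\|X_*\lambda^\sigma-X_*\lambda\|\le\epsilon\qquad\text{for every }\sigma,$$

and so that Lemma 8(i) applies to $\zeta$. Let $\mathsf p$ be the resulting word and $q$ its length.

Let $L$ be a multiple of $q$ and $M$ a positive integer, such that $P=(M+2)L$ is not divisible by $3$. Consider the following pattern of period $P$.

- It begins with $ML/q$ copies of $\mathsf p$.
- It ends with $2L$ *marked* sites, at which $w=1$.
- We set $v=1$ at the first $L$ marked sites and $v=0$ at the other $L$.
- The values of $u$ at successive marked sites are successive symbols of one realization of $a$.

With a uniform phase $j\in\mathbb Z/P$, this defines a balanced stationary law $\nu'_L$. Fix $M$ so large that $\nu_L:=\nu_L'\oplus\zeta\in O$ for all large admissible $L$. Put $\eta=2/(M+2)$.

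*Step 2: ergodic components.* Let $V(j)$ be the sum of $2v-1$ over the first $j$ sites of the pattern. It is $P$-periodic, because the pattern is balanced. For $e=(\sigma,z_0)$, let $\mu_{L,e}$ be the invariant measure obtained by using the noise $\zeta^\sigma$ and setting $z=z_0+\alpha V(j)$. Averaging over $\sigma$ and $z_0\sim m_Z$ gives $\mu_{\nu_L}=\int\mu_{L,e}\,de$.

Each $\mu_{L,e}$ is a factor of the system formed by $j$, $b$, $a$ and the odometer. The return map of that system to $\{j=0\}$ is the product of a weakly mixing map and the $P$-th power of the odometer. This is ergodic since $3\nmid P$, so $\mu_{L,e}$ is ergodic.

Given the phase and the odometer, the sequences $u$ and $a$ determine each other. Hence the entropy of the marginal on $\Lambda$ is $d$ in case (a), and $d+\eta$ in case (b). Since $z$ takes finitely many values, this is also the exact dimension of $\mu_{L,e}$. Thus $\hat g_N$ is consistent for every $\mu_{L,e}$.

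*Step 3: the two parts.* Fix $e$ and write $\mu_{L,e}=\mu_L^++\mu_L^-$, according to whether site $0$ is marked or not. As $L\to\infty$,

$$\mu_L^+\to\eta\lambda^\sigma,\qquad\mu_L^-\to(1-\eta)\mu^\infty\qquad\text{weakly}.$$

The first limit uses the equidistribution of the multiples of $\alpha$. In the second, $\mu^\infty$ is built from $\mathsf p$ and $\zeta^\sigma$ alone, with $z=z_0+\alpha V(j)$ and $0\le j<q$. It is thin by Lemma 7(ii).

If site $0$ is marked, then $[-n,n]$ contains at least $\eta n$ marked sites. For $n\le P$ it contains at least $\min(n,2L)$ of them, and for $n>P$ it contains at least $n/P$ full periods. These sites carry consecutive symbols of $a$. Conditioning on the phase and the odometer and using (9), we see that $\mu_L^+$ is $\eta$-spread for every $L$. By Lemma 6(i),

$$\Delta_L:=\|X_*\mu_L^+-\eta X_*\lambda\|\qquad\text{satisfies}\qquad\limsup_L\mathbb E\Delta_L\le\eta\epsilon .$$

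Next put

$$\Gamma_L=\inf_{U\text{ open}}\big[\eta X_*\lambda(U)+X_*\mu_L^-(U^c)\big]\le1 .$$

For a.e. $\theta$, the measure $X_*\lambda$ is absolutely continuous and $X_*\mu^\infty$ is singular. So there are open sets $U$ of full $X_*\mu^\infty$-measure and arbitrarily small $X_*\lambda$-measure. For each of them, weak convergence gives $X_*\mu_L^-(U^c)\to0$. Hence $\mathbb E\Gamma_L\to0$.

*Step 4: the estimator follows the marked sites.* Let $\bar f_L$ be the conditional expectation under $\mu_{L,e}$. Since $f=1$ on the marked part, every open $U$ satisfies

$$\int(1-\bar f_L)\,dX_*\mu_L^+\le X_*\mu_L^+(U)+\int_{X\notin U}(1-f)\,d\mu_{L,e}\le X_*\mu_L^+(U)+X_*\mu_L^-(U^c).$$

The left side is therefore at most $\Delta_L+\Gamma_L$. As $\mu_L^+\le\mu_{L,e}$, it follows that

$$\eta\int(1-\hat g_N)\,dX_*\lambda\le2\Delta_L+\Gamma_L+\|\hat g_N-\bar f_L\|_{L^1(X_*\mu_{L,e})}.$$

Consistency now gives $\limsup_L\limsup_N\mathcal R_N(\mu_{L,e})\le2\epsilon$. Integrating over $e$ with the reverse Fatou lemma proves (10), with $\nu=\nu_L$ and $L$ large.

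*Step 5: the contradiction.* By (10), the open sets

$$\{\nu\in\mathcal E:\ \mathcal R_N(\mu_\nu)<1/k\text{ for some }N\ge k\},\qquad k=1,2,\dots,$$

are dense. Baire's theorem gives a $\nu$ in all of them that also has the properties in Lemma 8(ii). Then $\mu=\mu_\nu$ is ergodic and $\liminf_N\mathcal R_N(\mu)=0$. Its exact dimension is $d$ in case (a) and $d+1$ in case (b), so $\hat g_N$ is consistent for $\mu$.

Let $\mu_\wedge$ be the minimum of the measures $X_*\lambda$ and $X_*((1-f)\mu)=(1-\bar f)\mu_X$. Then

$$\mathbb E\int(1-\bar f)\,d\mu_\wedge\le\mathcal R_N(\mu)+\mathbb E\|\hat g_N-\bar f\|_{L^1(\mu_X)}$$

for all $N$, so the left side is zero. But $1-\bar f>0$ holds $\mu_\wedge$-a.e. Hence $\mu_\wedge=0$ for a.e. $\theta$. This contradicts Lemma 6(ii), because $\lambda$ and $(1-f)\mu$ are nonzero spread measures. ∎

### 5.3 Conclusions

For hyperbolic systems and typical observations, the only obstruction to learning a conditional expectation in one limit is the coincidence $\dim\mu=d$. Several questions are not settled here.

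1. *Rates.* Our results give none. Rates would require quantitative information on time averages.
2. *Flows.* Time-$t$ maps normally have a zero exponent. Theorem 1(b) covers them when $\dim^u\mu>d$. It is natural to ask whether Theorem 1(a) holds for hyperbolic flows and almost every sampling time.
3. *Critical dimension.* The measures in Theorem 3(a) are far from Gibbs. Smaller classes of dimension $d$ may still admit consistent estimators.

## 6. Appendix

### 6.1 Proof of Lemma 1

Take $|\xi|=1$. The left side of (1) is the norm of the functional

$$Q\mapsto\sum_{i<d}\xi_i\big(Q(T^i\omega)-Q(T^i\omega')\big)$$

on polynomials of degree at most $2d-1$. For $\omega\in F$, the points $z_i=T^i\omega$, $0\le i<d$, are uniformly separated. So the polynomials

$$Q_{i,l}(z)=(z-z_i)_l\prod_{j\ne i}\frac{|z-z_j|^2}{|z_i-z_j|^2}$$

have bounded coefficients. The gradient of $Q_{i,l}$ is the $l$-th unit vector at $z_i$ and zero at the other $z_j$. The functional thus takes the value $\xi_i(T^i\omega-T^i\omega')_l+O(|\omega-\omega'|^2)$ on $Q_{i,l}$. Since $T$ is bi-Lipschitz, a suitable choice of $i,l$ gives (1) when $|\omega-\omega'|$ is small.

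By compactness, it remains to show that the functional is nonzero when $\omega'\ne\omega$. Our polynomials interpolate arbitrary values at $2d$ distinct points. Vanishing would therefore give $\sum\xi_i\delta_{T^i\omega}=\sum\xi_i\delta_{T^i\omega'}$. The left side is nonzero, so $\omega'=T^k\omega$ for some $k\neq0$. As $\omega$ is not periodic, the finitely supported sequence $(\xi_i)$ would equal its shift by $k$. This is impossible. ∎

### 6.2 Proof of Lemma 2

We find sets $G$ of measure close to $1$ such that, for small $r$ and all $k\ge C\log(1/r)$,

$$\mu\{\omega\in G\cap T^{-k}G:\ |T^k\omega-\omega|\le r\}\le Cr^s. \tag{11}$$

Bounding the remaining terms by $1$ gives (7). Positive dimension makes the periodic points a null set, so $G$ can be shrunk to a compact set avoiding them.

*Hyperbolic measures.* We use a partition of Ledrappier and Young [23], as described in [22, Section 4]. There are a countable partition $\mathcal P$ of finite entropy and a number $\chi>0$ with the following property. Writing $\mathcal P_n=\bigvee_{|i|\le n}T^{-i}\mathcal P$, for a.e. $\omega$ and all large $n$,

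$$\mathcal P_n(\omega)\subset B(\omega,e^{-\chi n}). \tag{12}$$

Let $\mathcal F_n$ be the $\sigma$-algebra generated by $T^{-i}\mathcal P$, $i>n$, and let $I$ be the conditional information function of $\mathcal P$ given $\mathcal F_0$. The chain rule gives

$$-\log\mu(\mathcal P_n(\omega)\mid\mathcal F_n)(\omega)=\sum_{|i|\le n}I(T^i\omega).$$

By Birkhoff's theorem this is $2n\,h_\mu(T,\mathcal P)+o(n)$ a.e. By the two-sided Shannon–McMillan–Breiman theorem, so is $-\log\mu(\mathcal P_n(\omega))$.

Fix $\epsilon>0$ with $s+\epsilon<\dim\mu$. We can choose $G$ of measure close to $1$, and $n_0$, such that for $\omega\in G$, $n\ge n_0$ and $r>0$ we have (12) and

$$\mu(\mathcal P_n(\omega)\mid\mathcal F_n)(\omega)\le e^{\epsilon\chi n}\mu(\mathcal P_n(\omega)),\qquad\mu(B(\omega,r))\le Cr^{s+\epsilon}.$$

For an atom $A'$ of $\mathcal P_n$, the set $G\cap A'$ lies in the $\mathcal F_n$-measurable set where $\mu(A'\mid\mathcal F_n)\le e^{\epsilon\chi n}\mu(A')$. Consequently

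$$\mu(G\cap A'\cap E)\le e^{\epsilon\chi n}\mu(A')\mu(E)\qquad\text{for all }E\in\mathcal F_n. \tag{13}$$

Given a small $r$, let $n$ be least with $e^{-\chi n}\le r$, and let $k>2n$. For each atom $A$ of $\mathcal P_n$ that meets $G$, choose $z_A\in A\cap G$. Note that $T^{-k}A\in\mathcal F_n$.

If $\omega$ belongs to the set in (11) and $T^k\omega\in A$, then $\mathcal P_n(\omega)\subset B(z_A,3r)$. Apply (13) with $E=T^{-k}A$. Sum first over the atoms $A'\subset B(z_A,3r)$ and then over $A$. The result is at most $Ce^{\epsilon\chi n}(3r)^{s+\epsilon}\le Cr^s$.

*General measures.* By [23], there is a measurable partition $\mathcal W$ into subsets of local unstable manifolds whose conditional measures $\mu_\omega^u$ have exact dimension $\dim^u\mu$. Backward iterates contract these manifolds exponentially. So for some $\chi>0$, on sets $G$ of measure close to $1$,

$$\operatorname{diam}T^{-k}\mathcal W(\omega)\le Ce^{-\chi k},\qquad\mu^u_\omega(B(\omega,r))\le Cr^s .$$

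Let $Ce^{-\chi k}\le r$ and $A=\{\omega\in G:|T^{-k}\omega-\omega|\le r\}$. Two points of $A$ in the same atom of $\mathcal W$ are within $3r$ of each other. Hence $\mu(A)\le Cr^s$. The set in (11) is contained in $T^{-k}A$. ∎

### 6.3 Proof of Lemma 3

By (6) and stationarity,

$$\mathbb E|\Phi_N(\xi)|^2\le\frac2N\sum_{k<N}\int_{G\cap T^{-k}G}e^{-c^2|\xi|^2|T^k\omega-\omega|^2/2}\,d\mu .$$

Insert the inequality

$$e^{-c^2|\xi|^2\rho^2/2}\le\sum_{l\ge1}e^{-c^2(l-1)^2/2}\,1\{\rho\le l/|\xi|\} \tag{14}$$

and apply (7) with $r=l/|\xi|$. ∎

### 6.4 Proof of Lemma 4

It suffices to treat one $\gamma$ at a time. Decrease $s$ so that $d<s<1/\gamma$. The Gaussians form a convolution semigroup of $L^1$ contractions, so the supremum is attained at $r=N^{-\gamma}$.

First let $|g|\le1_G$ with $G$ an $s$-good set. Fix an integer $m_0\ge1$ and restrict $N$ to $\mathcal N=\{m_02^l:l\ge0\}$. Let $n(\xi)$ be the least element of $\mathcal N$ that is at least $|\xi|^s$, and put

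$$\Phi^*(\xi)=\sup\{|\Phi_N(\xi)|:\ N\in\mathcal N,\ N\ge n(\xi)\}\le1 .$$

Each such $N$ is a multiple of $n(\xi)$. So, as a function of $\omega_0$, $\Phi_N(\xi)$ is an ergodic average of $\Phi_{n(\xi)}(\xi)$ under $T^{n(\xi)}$. The $L^2$ maximal ergodic inequality and Lemma 3 give

$$\mathbb E\,\Phi^*(\xi)^2\le4\,\mathbb E|\Phi_{n(\xi)}(\xi)|^2\le C|\xi|^{-s}\log(2+|\xi|).$$

Since $s>d$, almost surely $\Phi^*\in L^2(\mathbb R^d)$.

By Birkhoff's theorem, almost surely $\Phi_N$ converges a.e. to the Fourier transform $\Phi$ of $X_*(g\mu)$. Thus $|\Phi|\le\Phi^*$, and the density $\varrho_g$ exists. Dominated convergence gives

$$\int_{|\xi|^s\le N}|\Phi_N-\Phi|^2\,d\xi\to0\qquad\text{along }\mathcal N .$$

The transform of $\phi_r$ is $e^{-r^2|\xi|^2/4}$. For $r=N^{-\gamma}$, its $L^2$ norm on $\{|\xi|^s>N\}$ tends to zero, since $\gamma<1/s$. Plancherel's theorem now gives the assertion along $\mathcal N$, in the $L^2$ norm. The $L^1$ version follows, because the measures are supported in the compact set $X(\Omega)$ and $r\to0$.

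Now fix $k$. For every large $N$ there is $N'=m_02^l\in[N,(1+2^{-k})N]$ with $2^k\le m_0\le2^{k+1}$. We have $\|\mu_N-\mu_{N'}\|\le2^{1-k}$ and $N'^{-\gamma}\le N^{-\gamma}$. So the upper limit over all $N$ is at most $2^{1-k}$, and $k$ is arbitrary.

Finally, let $g$ be any bounded function. The part $g1_{G^c}$ contributes at most $2\|g\|_\infty\mu(G^c)$ to the upper limit, by Birkhoff's theorem. Letting $\mu(G)\to1$ along a sequence proves both claims. ∎

### 6.5 Proof of Lemma 5

Write $r=r_N$.

(i) Let $G$ be $s$-good, and let $\sum'$ denote a sum over the indices $n<N$ with $\omega_n\in G$. Put

$$q_n'=\frac1N{\sum_i}'K_r(x_n-x_i),\qquad U_N=\frac1N{\sum_n}'q_n'.$$

The kernel $K_r$ is the characteristic function of the Gaussian law $\mathcal N(0,2r^{-2}I)$. Hence $U_N$ is the integral of $|\Phi_N|^2$, with $g=1_G$, against that law. As $s<d$, Lemma 3 gives

$$\mathbb EU_N\le C\big(r^s+N^{-1}\log(2+1/r)\big)\le Cr^s .$$

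On the block $2^{2d(J-1)}<N\le2^{2dJ}$ the scale $r$ is constant and $N^2U_N$ is nondecreasing. The Borel–Cantelli lemma, applied at the ends of the blocks, shows that for each $\epsilon>0$ we eventually have $U_N\le r^{s-\epsilon}$.

To return from $q'_n$ to $q_n$ we use a covering argument, as in [24]. Tile $\mathbb R^d$ by cubes $Q$ of side $r$. If $Q$ contains $N_Q$ of the points counted by $\sum'$, each of them has $q_n'\ge e^{-d}N_Q/N$. So for every $x$,

$$\frac1N{\sum_n}'\frac{K_r(x_n-x)}{q_n'}\le e^d\sum_Q\sup_{x'\in Q}K_r(x'-x)\le C .$$

Averaging over $x=x_i$, $i<N$, gives $\frac1N\sum'q_n/q_n'\le C$. By the Cauchy–Schwarz inequality,

$$\frac1N{\sum_n}'\sqrt{q_n}\le C\sqrt{U_N}\le Cr^{(s-\epsilon)/2}.$$

Thus at most $CNr^{\epsilon/2}$ of these indices have $q_n>r^{s-2\epsilon}$. It follows that $\liminf\hat D_N\ge(s-2\epsilon)\mu(G)$. Let $\epsilon\to0$ and $\mu(G)\to1$.

(ii) Put $D=\dim\mu$. Choose $G$ of measure close to $1$ on which $\mu(B(\omega,\rho))\ge c\rho^{D+\epsilon}$ for all $\rho\le1$. Then $G$ can be partitioned into at most $Cr^{-D-\epsilon}$ cells of diameter at most $2r$.

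The cells with $\mu_N$-mass below $r^{D+2\epsilon}$ have total mass at most $Cr^\epsilon$. In the other cells $q_n\ge e^{-4\mathrm{Lip}(X)^2}r^{D+2\epsilon}$. Hence $\limsup\hat D_N\le D+2\epsilon+d\,\mu(G^c)$. ∎

### 6.6 Proof of Lemma 6

The depth-$n$ cylinder of $b$ has $\beta$-measure $2^{-d(2n+1)+S_n(b)}$, where $S_n$ is a centered random walk with bounded, nonconstant steps. By the law of the iterated logarithm, almost surely $\limsup S_n/\sqrt n=\infty$ and $S_n=o(n^{0.6})$.

(i) Choose a compact set $\mathcal B$ of nonperiodic sequences, with $\beta(\mathcal B)$ close to $1$, on which $S_n\le C+n^{0.6}$ for all $n$. Restrict all measures to $\{b\in\mathcal B\}$. This preserves weak convergence, since the measures are products with $\beta$, and it discards uniformly little mass.

Since $0.6<2/3$, a restricted $\eta$-spread measure gives every ball of radius $r$ a mass of at most $Cr^d/\log^2(2+1/r)$. By (6) and (14), the Fourier transform $\Phi$ of its image satisfies

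$$\mathbb E|\Phi(\xi)|^2\le C\min\big\{1,\ |\xi|^{-d}\log^{-2}(2+|\xi|)\big\}.$$

The right side is integrable, and $C$ depends only on $\eta$ and $\mathcal B$. So the image has a density $\varrho$ with $\mathbb E\|\varrho\|_{L^2}^2<\infty$.

A weak limit of $\eta$-spread measures is $\eta$-spread, and the Fourier transforms converge for every $\theta$ and $\xi$. Dominated convergence, first in $\theta$ and then in $\xi$, gives $\mathbb E\|\varrho_j-\varrho\|_{L^2}^2\to0$. As $X(\Omega)$ is bounded for each $\theta$, the total variation distance tends to zero in probability. Being bounded, it tends to zero in mean. Now let $\beta(\mathcal B)\to1$.

(ii) Restrict both measures as above. Call them $\lambda_1,\lambda_2$, with image densities $\varrho_1,\varrho_2$. Then

$$\mathbb E\int\varrho_1\varrho_2\,dx=\lim_{r\to0}\iint\mathbb E\,\phi_r\big(X(\omega)-X(\omega')\big)\,d\lambda_1(\omega)\,d\lambda_2(\omega').$$

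The diagonal is a null set. Off the diagonal, the integrand has a positive limit by (6). Fatou's lemma shows that the left side is positive.

(iii) For the marginal on $\Lambda$, the depth-$n$ cylinder of a typical point has mass at least $2^{-d}4^{-dn}2^{S_n}n^{-C}$. So its upper $d$-dimensional density is infinite a.e. By [25, Theorem 6.9], the marginal is carried by a set of zero $d$-dimensional Hausdorff measure. The same holds for the full measure, since $z$ takes finitely many values. A Lipschitz image of such a set in $\mathbb R^d$ is Lebesgue null. ∎

### 6.7 Proof of Lemma 7

For $k\ge k_0$, let $\sigma_k:\mathbb Z/3^{4k}\to\{0,1\}$ take independent fair values at the $3^{3k}$ multiples of $3^k$, and vanish elsewhere. Take the $\sigma_k$ independent and put $\sigma=(\sigma_k)$. For a Haar-distributed $3$-adic integer $\kappa$, define

$$\zeta_i^\sigma=\sum_{k\ge k_0}\sigma_k(\kappa+i)\pmod 2 .$$

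The $k$-th term vanishes unless $3^k$ divides $\kappa+i$. So the sum is almost surely finite, and (i) holds.

For (ii), let $K$ be least with $3^K\ge n^3$. By the Borel–Cantelli lemma, for large $n$ no $\kappa+i$ with $|i|\le n$ is divisible by $3^K$. In that case the cylinder is determined by $\kappa$ modulo $3^{4K}$. Its probability is thus at least $3^{-4K}\ge(3n^3)^{-4}$.

For (iii), let $3^{4k}\le n<3^{4k+4}$ with $k\ge k_0$. Given $\kappa$ and all $\sigma_l$ with $l\ne k$, a word of length $n$ determines $\sigma_k$. Its probability is therefore at most $2^{-3^{3k}}\le2^{-n^{3/4}/27}$. This gives (9) for large $n$. ∎

### 6.8 Proof of Lemma 8

(i) By mixing in a little of the uniform law, choose $\nu\in O$ that satisfies all the inequalities (9) strictly. Adding an independent process to $u$ cannot increase the largest probability of a word of a given length. Hence $\nu\oplus\zeta\in O$ when $\zeta$ has small size.

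Suppose $\zeta$ satisfies (9) for $n\ge n_0$. Then so does $\nu'\oplus\zeta$, for every $\nu'$. The finitely many inequalities with $n<n_0$ hold when $\nu'$ is close to $\nu$. By continuity, $\nu'\oplus\zeta\in O$ for all balanced $\nu'$ in a neighbourhood of $\nu$.

Periodic measures are dense among stationary laws [26]. Take a word whose periodic measure is close to $\nu$. Repeat it many times, and append a small proportion of symbols to make it balanced with length not divisible by $3$. This gives $\mathsf p$.

(ii) The condition $\nu(w_0=0)>0$ is open and dense. The other three conditions define $G_\delta$ sets, because entropy is upper semicontinuous and ergodicity is a $G_\delta$ property [26]. For weak mixing, apply the latter to $\nu\times\nu$. It remains to check density.

For zero entropy, apply (i) with the periodic measure itself and the noise of Lemma 7. That noise has zero entropy, being a mixture of factors of the odometer.

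For the remaining two conditions, apply (i) with an i.i.d. noise of small positive size. Let $\nu'$ concatenate copies of $\mathsf p$, inserting one uniformly random symbol after each copy with a small positive probability. This law is balanced and close to the periodic measure. It is mixing, since it is a factor of an irreducible aperiodic Markov chain.

At the starting times of successive copies of $\mathsf p$, the coordinate $z$ performs a random walk with i.i.d. steps taking the values $0$ and $\pm\alpha$. Only constant functions are invariant under all these steps, so the corresponding skew product is ergodic by Kakutani's random ergodic theorem [27]. Hence $\nu'\times m_Z$ is ergodic. Products with Bernoulli systems and passage to factors preserve both ergodicity and weak mixing. So $\nu'\oplus\zeta$ has both properties required. ∎
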